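# RANDOM APPROXIMATIONS TO AN INFINITE MEAN INTEGRATED SQUARE ERROR: SHARP THRESHOLDS IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Nadaraya–Watson estimator can have infinite Mean Integrated Square Error when its kernel changes sign. This paper asks what a simulation study then measures, and how many replications it can bear. The answer is given for compactly supported Lipschitz kernels satisfying two nondegeneracy conditions. The error is measured on a compact convex set, under continuity and positivity assumptions on the model and a fourth moment condition.

Suppose that $M$ samples of size $n$ are drawn, with $h\to0$ and $nh^d\to\infty$, and let $J$ be a certain explicit multiple of $nh^d$. The averaged Integrated Square Error approximates the risk of the linearized estimator until $Mn$ reaches $e^{J+o(J)}$, and then becomes infinite. The averaged Average Square Error lasts until $Mn$ reaches the square, $e^{2J+o(J)}$, where its relative error has a Lévy limit law. For a single sample, the Integrated Square Error has its threshold at $J=\log n$. The Average Square Error, uniformly over sets of $n^\rho$ bandwidths, has its threshold at $J=\min(1,\frac12+\rho)\log n$. All limits are in probability or in distribution.

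## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and let $X$ have density $f$. Given an estimator $\hat g$ of $g(x)=E[Y\mid X=x]$ and a weight function $w$, put $\tilde w=w/f$. The Integrated Square Error and the Average Square Error are

$$\mathrm{ISE}=\int[\hat g(x)-g(x)]^2w(x)\,dx,\qquad \mathrm{ASE}=n^{-1}\sum_{i=1}^n[\hat g(X_i)-g(X_i)]^2\tilde w(X_i).$$

A simulation study averages one of these over $M$ independent samples. The result, $\overline{\mathrm{ISE}}$ or $\overline{\mathrm{ASE}}$, is reported as an estimate of $\mathrm{MISE}=E(\mathrm{ISE})$.

In density estimation, this use of ASE was proposed by Wegman (1972), questioned by Steele (1978) and defended by Hall (1982). Marron and Härdle (1986) showed that ISE and ASE are both valid for a large class of estimators, and Vieu (1991) treated dependent data.

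That class includes ratios such as the estimator of Nadaraya (1964) and Watson (1964). If the kernel takes negative values, as every higher order kernel does, this estimator may have no moments; see Rosenblatt (1969) and Härdle and Marron (1983). Marron and Härdle therefore replaced MISE by MISE\*, the risk of a linearized estimator. They proved that, for one sample, ISE and ASE are asymptotically equivalent to MISE\*.

This leaves simulation studies in an odd position. One replication gives approximately MISE\*, while by the law of large numbers the average tends to infinity with $M$. It is natural to ask where the change takes place, and whether it takes place at the same point for ISE and ASE.

It is seen here that, on the logarithmic scale, ASE tolerates the square of the number of simulated observations that ISE does. The heuristic reason is as follows. The denominator of $\hat g$ has density roughly $e^{-J}$ near zero, where $J$ is defined in (2.7). One sign change of the denominator makes ISE infinite, and this occurs once $Mn\approx e^J$. But $\overline{\mathrm{ASE}}$ inspects the denominator at only $Mn$ points. The value closest to zero has size about $e^J/(Mn)$, and it adds about $Mn\,e^{-2J}$ to the average.

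The case $M=1$ determines how small the bandwidth $h$ may be in the approximations of Marron and Härdle. They assumed that $nh^d\ge n^\epsilon$, that the denominator is uniformly consistent, and that there are $O(n^\rho)$ bandwidths, the value of $\rho$ being immaterial. The approximations turn out to hold, in probability, down to an explicit multiple of $\log n$, where the denominator is no longer uniformly consistent. For ASE the sharp multiple depends on $\rho$.

The closest earlier question seems to be that of Sargan (1982), who studied Monte Carlo estimates of infinite moments of parametric econometric estimators. In smoothing, infinite moments have mostly been dealt with by modifying the estimator; see Fan (1993), Seifert and Gasser (1996) and Hall and Marron (1997) for the local linear case. For the unmodified Nadaraya–Watson estimator with bounded responses, Einmahl and Mason (2005) gave uniform error bounds for $nh^d\ge c\log n$, with $c$ sufficiently large.

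Extremes of the denominator on that scale are the subject of Erdős–Rényi laws, such as those of Deheuvels and Mason (1992), and $J$ is a large deviation exponent of the kind found there. Stable limits for exponentially many summands arise by a different mechanism in Ben Arous, Bogachev and Molchanov (2005) and in Biroli and Mézard (2024).

Section 2 gives the assumptions. Section 3 treats Monte Carlo averages and Section 4 treats sets of bandwidths. Examples are in Section 5. The theorems are proved in Section 6, from lemmas which are proved in Section 7.

## 2. Kernel Estimators with a Signed Denominator

Given a kernel $K$ and a bandwidth $h$, define

$$D(x)=\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad N(x)=\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big)[Y_j-g(x)].$$

The Nadaraya–Watson estimator satisfies $\hat g-g=N/D$. It is taken to be zero where $D=0$. With $\tau=nh^d$, the linearized risk is

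$$\mathrm{MISE}^*=E\int\Big[\frac{N(x)}{\tau f(x)}\Big]^2w(x)\,dx.\tag{2.1}$$

Write $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ and $\Omega=\{K\ne0\}$. The assumptions are the following.

(2.2) $h\to0$ and $\tau\to\infty$.

(2.3) $S$ is a compact convex set with nonempty interior. The weight $w$ vanishes off $S$ and is bounded away from $0$ and $\infty$ on $S$. On a compact neighborhood of $S$, the functions $f,g,\sigma$ are continuous, $f$ and $\sigma$ are positive, and $E[Y^4\mid X=x]$ is bounded.

(2.4) $K$ is Lipschitz and vanishes for $|u|\ge1$. Also $\int K=1$ and $\min K<0$.

(2.5) $K$ is twice continuously differentiable near $0$. At $0$ its gradient vanishes and its Hessian is negative definite.

(2.6) For some integer $m\ge2$, $K(0)>(m-1)|\min K|$, and the image under $K$ of Lebesgue measure on $\Omega$ has a density $p\in L^{m/(m-1)}$.

The last two conditions are checked for a standard kernel in Section 5.

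The function $t\mapsto\int(1-e^{-tK})$ is strictly concave, has slope $1$ at $t=0$, and tends to $-\infty$ as $t\to\infty$. Let $\theta>0$ be its maximizer, and define

$$I=\int(1-e^{-\theta K(u)})\,du,\qquad f_0=\min_Sf,\qquad J=J(h)=nh^df_0I.\tag{2.7}$$

Note that $0<I<|\Omega|$.

## 3. Approximation Theorems for Monte Carlo Averages

In this section $M=M_n$ is an arbitrary sequence of positive integers. The first theorem says that, asymptotically, $\overline{\mathrm{ISE}}$ is never both finite and wrong.

**Theorem 1.** *Under the assumptions (2.2)–(2.6), for every $\epsilon>0$,*

$$P\Big[\ \Big|\frac{\overline{\mathrm{ISE}}}{\mathrm{MISE}^*}-1\Big|<\epsilon\ \text{ or }\ \overline{\mathrm{ISE}}=\infty\Big]\to1 .$$

*If $\limsup\log(Mn)/J<1$, the probability of the first alternative tends to one. If $\liminf\log(Mn)/J>1$, that of the second tends to one.*

The result for ASE needs more notation. For $x\in S$, put $\kappa=K((x-X)/h)$ and let $\theta_n=\theta_n(x)$ minimize $Ee^{-t\kappa}$ over $t$. With $Z$ standard normal, define

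$$\beta_n(x)=\frac{n^{1/2}E[\kappa e^{-\theta_n\kappa}\{g(X)-g(x)\}]}{(E[\kappa^2e^{-\theta_n\kappa}])^{1/2}},$$

$$a_n(x)=e^{-\theta K(0)}\,(Ee^{-\theta_n\kappa})^n\,E|\beta_n(x)+\sigma(x)Z|,$$

and

$$A_n=\int_Sa_n(x)[w(x)f(x)]^{1/2}dx,\qquad s_n=\frac{MnA_n^2}{\mathrm{MISE}^*}.$$

**Theorem 2.** *Under the assumptions (2.2)–(2.6), $s_n=Mn\,e^{-2J+o(J)}$ and*

$$\frac{\overline{\mathrm{ASE}}}{\mathrm{MISE}^*}=1+o_p(1)+s_nL_n,\tag{3.1}$$

*where $L_n\ge0$ is bounded in probability. If $\liminf s_n>0$, then $L_n$ converges in distribution to $Z^{-2}$, which has Lévy's stable law of index $\frac12$.*

*In particular, $\overline{\mathrm{ASE}}/\mathrm{MISE}^*\to1$ in probability if and only if $s_n\to0$.*

**Corollary.** *If, in addition, $\log(Mn)/J\to r$, then the limits in probability are as follows.*

| | $r<1$ | $1<r<2$ | $r>2$ |
|---|---|---|---|
| $\overline{\mathrm{ISE}}/\mathrm{MISE}^*$ | $1$ | $\infty$ | $\infty$ |
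| $\overline{\mathrm{ASE}}/\mathrm{MISE}^*$ | $1$ | $1$ | $\infty$ |

**Remark.** Taking $M$ large in Theorem 1 shows that $\mathrm{MISE}=\infty$ for all large $n$. Nevertheless, if $\tau$ grows like a power of $n$, a study with polynomially many replications estimates MISE\* consistently by either method. The middle column gives a disagreement between ASE and ISE, of the sort that concerned Steele, for an ordinary estimator on a compact set. It occurs already for $M=1$, when $J=b\log n$ with $\frac12<b<1$.

## 4. Approximation Theorems for Sets of Bandwidths

Bandwidth selection calls for approximations that are uniform in $h$. Now take $M=1$, and for $b>0$ define

$$\mathcal H_n(b)=\{h:\ b\log n\le J(h)\le n^{1/2}\}.$$

The upper endpoint is chosen for convenience. It lies inside the range treated by Marron and Härdle (1986).

**Theorem 3.** *Assume (2.3)–(2.6), and let $\rho\ge0$.*

*(i) If $b>1$, then in probability*

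$$\sup_{h\in\mathcal H_n(b)}\left\{\Big|\frac{\mathrm{ISE}(h)}{\mathrm{MISE}^*(h)}-1\Big|+\Big|\frac{\mathrm{ASE}(h)}{\mathrm{MISE}^*(h)}-1\Big|\right\}\to0 .$$

*(ii) If $b>\min(1,\frac12+\rho)$, then for any nonrandom sets $\Lambda_n\subset\mathcal H_n(b)$ with $\#(\Lambda_n)\le n^\rho$, in probability*

$$\max_{h\in\Lambda_n}\Big|\frac{\mathrm{ASE}(h)}{\mathrm{MISE}^*(h)}-1\Big|\to0 .$$

*(iii) If $b<\min(1,\frac12+\rho)$, there are nonrandom, equally spaced sets $\Lambda_n\subset\mathcal H_n(b)$ with $\#(\Lambda_n)\le n^\rho$ for which this maximum tends to infinity in probability.*

By Theorem 1, when $b<1$ the approximation by ISE fails at a single bandwidth. Thus the threshold for ISE does not depend on the number of bandwidths. The threshold for ASE doubles as that number increases from $1$ to $n^{1/2}$.

## 5. Examples

**Fourth order kernel.** Let $d=1$ and

$$K(u)=\tfrac{15}{32}(3-10u^2+7u^4),\qquad |u|\le1 .$$

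Conditions (2.4) and (2.5) are clear. The critical points are nondegenerate and the zeros are simple, so $p$ has only inverse square root singularities and is bounded near $0$. Since $K(0)=45/32$ and $\min K=-15/56$, condition (2.6) holds with $m=3$.

Numerical integration gives $\theta\approx1.9$ and $I\approx0.65$. For one sample and one bandwidth, the thresholds for $nhf_0$ are therefore about $1.5\log n$ for ISE and $0.77\log n$ for ASE.

**Product kernels.** The $d$-fold product of this kernel, rescaled to be supported in the unit ball, also satisfies the assumptions with $m=3$. The ratio $K(0)/|\min K|$ is unchanged. Multiplying a random variable by an independent factor $\xi$ multiplies the $L^{3/2}$ norm of its density by at most $E|\xi|^{-1/3}$, which is finite here.

**Uniform design.** Suppose that $f=1$ near $S$, $w=1$ on $S$, $\sigma$ is constant, $g$ is Lipschitz and $\tau=O(\log n)$. Then $\theta_n=\theta$, $\beta_n\to0$ and $\mathrm{MISE}^*\sim\sigma^2|S|\tau^{-1}\int K^2$. Hence

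$$s_n\sim\frac{2|S|e^{-2\theta K(0)}}{\pi\int K^2}\,Mn\tau e^{-2I\tau}.$$

For $M=1$ and $2I\tau=\log n+\log\log n+y$, Theorem 2 gives

$$\frac{\mathrm{ASE}}{\mathrm{MISE}^*}\ \xrightarrow{\ d\ }\ 1+\frac{|S|\,e^{-2\theta K(0)-y}}{\pi I\int K^2}\,Z^{-2}.$$

## 6. Proofs of Theorems 1, 2 and 3

The letters $c,C$ denote positive constants which do not depend on $n,h,M$ or $x$. Estimates hold for large $n$, uniformly in $x\in S$. Estimates of probabilities and moments proved for every sequence satisfying (2.2) are automatically uniform over $\mathcal H_n(b)$. Write

$$\Delta=\hat g-g,\qquad U_j=(x-X_j)/h,\qquad D_2(x)=\sum_jK(U_j)^2 .$$

Let $P_x$ denote probability given $X_1=x$. The *design* is $X_1,\dots,X_n$.

For a bounded, compactly supported function $H$, put $\phi=Ee^{-H(U_1)}$. Under the measure $Q_H$, let the observations be independent, with density $e^{-H(U_j)}/\phi$ relative to their original law. The law of $Y$ given $X$ is unchanged. For any event $F$,

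$$P(F)=\phi^nE_{Q_H}\big[e^{\sum H(U_j)};F\big],\qquad \phi^n=\exp\Big\{-\tau f(x)\int(1-e^{-H})+o(\tau)\Big\}.\tag{6.1}$$

For bounded, compactly supported $G$ and $\eta>0$, the Bernstein Inequality gives

$$Q_H\Big[\Big|\tau^{-1}\sum G(U_j)-f(x)\int Ge^{-H}\Big|>\eta\Big]\le2e^{-c\tau}.\tag{6.2}$$

Both statements are uniform over $G,H$ with a common bound and a common support. They also apply under $P_x$, where only the other $n-1$ observations are tilted.

**Lemma 1.** *One has $c/\tau\le\mathrm{MISE}^*\le C$. There is $\gamma\in(0,f_0I/2)$ with the following property. Put $\delta=e^{-\gamma\tau}$, and define $\mathrm{ISE}^\circ$ and $\mathrm{ASE}^\circ$ by replacing $\Delta^2$ with $\Delta^21\{|D|\ge\delta\}$. Then the ratios of $\mathrm{ISE}^\circ$ and $\mathrm{ASE}^\circ$ to $\mathrm{MISE}^*$ tend to $1$*

*(a) in $L^1$, and*

*(b) in probability uniformly over $\mathcal H_n(b)$, for every $b>0$.*

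Note that (a) passes to averages over any number of samples.

**Lemma 2.** *Suppose $\tau=O(\log n)$. Take a fixed number of disjoint balls of radius $O(h)$ centered in $S$. Let $F_i\ge0$ be a function of the set of observations whose design points lie in the $i$th ball, and suppose it vanishes when there are more than $C\tau$ of them. Then, uniformly, $E\prod F_i=(1+o(1))\prod EF_i$. Each expectation may be taken with any sample size $n-O(1)$.*

**Lemma 3.** *Given $\epsilon>0$, there are a closed ball $S_0$ in the interior of $S$ and a number $t>\theta$ with the following property. If $Q_{tK}(F_x)\to1$ uniformly in $x\in S_0$, then*

$$P[F_x,\ D(x)<0]\ge e^{-(1+\epsilon)J},\qquad x\in S_0 .$$

*The same holds for $P_x$.*

**Lemma 4.** *Condition on the design.*

*(a) If $x\in S$ and $D_2(x)\ge\tau^{1/2}$, then $|N(x)|>1$ with probability at least $1-C\tau^{-1/4}$.*

*(b) Let $S'\subset S$ be compact and convex with nonempty interior. If $D$ takes both signs on $S'$ and $D_2\ge\tau^{1/2}$ on $S'$, then $\mathrm{ISE}=\infty$ with probability at least $1-C\tau^{-1/4}$.*

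For the last two lemmas, let $\Gamma_i(t)=\{X_i\in S,\ |D(X_i)|<\delta,\ |\Delta(X_i)|>t\}$. By (2.6), $D(X_i)\neq0$ almost surely for each fixed $h$.

**Lemma 5.** *For all $t>0$, $P_x[\Gamma_1(t)]\le Ca_n(x)/t$. Uniformly in $t\ge\delta^{-2}$,*

$$P_x[\Gamma_1(t)]\sim(2/\pi)^{1/2}a_n(x)/t .$$

**Lemma 6.** *There is a constant $C_0$ with the following property. Let $F$ be the event that more than $C_0\tau$ design points lie within $3h$ of $X_1$, or that $\Gamma_j(t)$ occurs for some $j\ne1$ with $|X_j-X_1|\le2h$. Then $P_x[\Gamma_1(t)\cap F]=o(a_n(x)/t)$, uniformly in $t\ge\delta^{-2}$.*

### Proof of Theorem 1

By passing to subsequences, assume that $\log(Mn)/J\to r\in[0,\infty]$, and that either $\tau=O(\log n)$ or $\tau/\log n\to\infty$.

Given $\eta\in(0,1)$, choose $\eta'>0$ so small that

$$|K((x'-X_j)/h')-K(U_j)|\le\eta\,1\{|U_j|\le2\}\tag{6.3}$$

whenever $|x'-x|\le\eta'h$ and $h\le h'\le(1+\eta')h$. Call the set of $x'\in S$ within $\eta'h$ of $x$ a *patch*. Then $S$ is covered by $O(h^{-d})=o(n)$ patches.

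Put $K_\eta=K-\eta1\{|u|\le2\}$. If $D\le1$ somewhere on the patch, for some such $h'$, then $\sum K_\eta(U_j)\le1$. Given $\epsilon>0$, (6.1) shows that for small $\eta$ and every event $F$,

$$P\Big[\sum K_\eta(U_j)\le1,\ F\Big]\le e^{-(1-\epsilon)J}Q_{\theta K_\eta}(F).\tag{6.4}$$

**Case $r<1$.** By (6.4), with probability tending to one, $D>1$ on $S$ in all $M$ samples. Then $\mathrm{ISE}=\mathrm{ISE}^\circ$ in each, and Lemma 1(a) applies.

**Case $r>1$.** Use Lemma 3 with $1+2\epsilon<r$. Fix a unit vector $e_1$. Let $F_x$ be the event that

- $D(x+3he_1)>0$,
- $D_2\ge\tau^{1/2}$ throughout the ball of radius $3h$ about $x$, and
- at most $C\tau$ design points lie within $4h$ of $x$.

For $C$ large, (6.2) gives $Q_{tK}(F_x)\to1$. For the second requirement, cover the ball by finitely many smaller balls and use that $K$ is bounded below near $0$. Hence $F_x'=F_x\cap\{D(x)<0\}$ has probability at least $e^{-(1+\epsilon)J}$.

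If $\tau/\log n\to\infty$, then $Me^{-(1+\epsilon)J}\to\infty$. So for a fixed $x\in S_0$, the event $F'_x$ occurs in some sample with probability tending to one.

If $\tau=O(\log n)$, take at least $cn/\tau$ points of $S_0$ which are more than $8h$ apart. Count the occurrences of $F_x'$ over these points and over all samples. The mean $\mu$ of this count tends to infinity. By Lemma 2 its variance is at most $\mu+o(\mu^2)$, so it is positive with probability tending to one.

The events $F_x'$ depend only on the designs. Lemma 4(b), applied to the first sample in which one occurs, gives $P[\overline{\mathrm{ISE}}=\infty]\to1$.

**Case $r=1$.** It is enough to show that, for some $c>0$, each of the events

$$\Big\{\big|\min_SD\big|<\delta\Big\},\qquad\Big\{\min_SD_2<\tau^{1/2}\Big\},\qquad\Big\{\max_SD\le0\Big\}\tag{6.5}$$

has probability at most $ne^{-(1+c)J}$. Indeed, with probability tending to one, none of them then occurs in any sample. If $D\ge\delta$ on $S$ in every sample, Lemma 1(a) applies. Otherwise $D$ takes both signs in some sample, and Lemma 4(b) applies.

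For the first event, (2.5) provides a ball $B$ and a unit vector $e_2$ such that $\partial_{e_2}K\ge c$ on the concentric ball of twice the radius. Take $\eta'$ smaller than the radius of $B$. Under $Q_{\theta K_\eta}$, some $U_j$ lies in $B$, except with probability $2e^{-c\tau}$. Condition on the set of such $j$, select one, and condition on the other design points.

The selected $U_j$ has a bounded density. The minimum of $D$ over the patch increases at rate at least $c$ as $U_j$ moves in the direction $e_2$. Therefore

$$Q_{\theta K_\eta}\Big[\big|\min_{\rm patch}D\big|<\delta\Big]\le C\delta+2e^{-c\tau},$$

with constants not depending on $\eta$. Now use (6.4) with $\epsilon$ small, and sum over patches.

For the second event, (6.3) gives $D_2\ge\sum(|K(U_j)|-\eta)_+^2$ on a patch. Apply (6.1) with $H=t(|K|-\eta)_+^2$. The probability for one patch is at most

$$\exp\Big\{-\tau f_0\int(1-e^{-H})+o(\tau)\Big\}.$$

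The integral exceeds $I$ when $t$ is large and $\eta$ is small, because $|\Omega|>I$.

For the third event, fix distinct $x,x'\in S$. Their kernel windows are eventually disjoint, so

$$P[D(x)+D(x')\le0]\le Ee^{-\theta D(x)-\theta D(x')}\le e^{-2J+o(J)}.$$

This completes the proof of Theorem 1.

### Proof of Theorem 2

The concave functions $t\mapsto h^{-d}(1-Ee^{-t\kappa})$ converge to $f(x)\int(1-e^{-tK})$, uniformly in $x$ and in bounded $t$. Hence $\theta_n\to\theta$ uniformly. Since $c\le E|\beta_n+\sigma Z|\le C\tau^{1/2}$, it follows that

$$a_n(x)=e^{-\tau f(x)I+o(\tau)},\qquad A_n=e^{-J+o(J)},\qquad\sup_Sa_n\le e^{o(\tau)}A_n .\tag{6.6}$$

With Lemma 1 this gives $s_n=Mn\,e^{-2J+o(J)}$.

Put

$$\zeta_i=(MnA_n)^{-2}\,\tilde w(X_i)\Delta(X_i)^2\,1\{|D(X_i)|<\delta\},$$

and let $L_n$ be the sum of the $\zeta_i$ over all $i$ and all $M$ samples. Then (3.1) follows from Lemma 1(a). By Lemma 5, $MnP[\zeta_1>y]\le Cy^{-1/2}$ for all $y>0$. Consequently

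$$P[L_n>y]\le MnE\min(1,\zeta_1/y)\le Cy^{-1/2},\qquad MnE[\zeta_1;\zeta_1\le y]\le Cy^{1/2}.\tag{6.7}$$

In particular $L_n$ is bounded in probability.

Now suppose $\liminf s_n>0$. The stable limit will be obtained from the largest summands, as in Davis (1983). By (6.6),

$$MnA_n=s_n\mathrm{MISE}^*/A_n\ge e^{J-o(J)},$$

which is of larger order than $\delta^{-2}$. So Lemma 5 gives

$$MnP[\zeta_1>y]\to(2/\pi)^{1/2}y^{-1/2},\qquad y>0.\tag{6.8}$$

Fix $y_0>0$ and $u>0$. Call $i$ *regular* if

- $\zeta_i>y_0$,
- $\zeta_j\le y_0$ for every other $X_j$ within $2h$ of $X_i$, and
- at most $C_0\tau$ design points lie within $3h$ of $X_i$.

Regularity depends only on the observations within $3h$ of $X_i$. Apply Lemma 6 with $t=MnA_n(y_0/\sup\tilde w)^{1/2}$. It shows that the expected number of indices, in all samples, which have $\zeta_i>y_0$ but are not regular tends to zero. Put $\pi_i=(1-e^{-u\zeta_i})1\{i\text{ regular}\}$. By (6.8),

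$$MnE\pi_1\to\ell=(2\pi)^{-1/2}\int_{y_0}^\infty(1-e^{-uy})y^{-3/2}dy .$$

The Laplace transform of the sum of the regular terms is $[E\prod_{i\le n}(1-\pi_i)]^M$. It will be shown that

$$\Big[E\prod_{i=1}^n(1-\pi_i)\Big]^M\to e^{-\ell}.\tag{6.9}$$

By passing to subsequences, it is enough to treat two cases.

**Case $\tau/\log n\to\infty$.** Here $M\to\infty$, because $s_n$ is bounded below. If $\pi_1\pi_2>0$, then $X_2\in S$, $|X_1-X_2|>2h$ and $D(X_2)<\delta$. Moreover $\zeta_1>y_0$, and at most $C_0\tau$ design points lie within $h$ of $X_1$.

Condition on $X_1$, $X_2$ and the observations in that ball. The remaining observations are independent and are only constrained to lie outside it. By the Bernstein Inequality, $D(X_2)<\delta$ has conditional probability at most $e^{-c\tau}$. Hence

$$n^2E\pi_1\pi_2\le Cne^{-c\tau}/M=o(1/M).$$

So $E\prod(1-\pi_i)=1-(\ell+o(1))/M$, which gives (6.9).

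**Case $\tau=O(\log n)$.** Fix $k$, and condition on $X_i=x_i\in S$ for $i\le k$. The product $\pi_1\cdots\pi_k$ vanishes unless these points are more than $2h$ apart. If they are more than $6h$ apart, Lemma 2 shows that its conditional mean is $(1+o(1))\prod E_{x_i}\pi_1$.

In the remaining case, bound $\pi_i$ by the indicator that $\zeta_i>y_0$ and that at most $C_0\tau$ design points lie within $h$ of $x_i$. Lemmas 2 and 5 and (6.6) bound the conditional mean by $n^{o(1)}(Mn)^{-k}$. The same bound holds for $\prod E_{x_i}\pi_1$. The set of $(x_1,\dots,x_k)$ with two points within $6h$ of each other has measure $O(\tau/n)$. Therefore

$$n^kE\pi_1\cdots\pi_k=(1+o(1))(\ell/M)^k .$$

Pass to a subsequence on which $M$ is constant or tends to infinity. The Bonferroni Inequalities give (6.9), using all $k$ in the first instance and $k=1,2$ in the second.

Finally let $y_0\to0$. By (6.7), the terms with $\zeta_i\le y_0$ have total mean at most $Cy_0^{1/2}$. Also $\ell\to(2u)^{1/2}$. Since $E\exp(-uZ^{-2})=\exp\{-(2u)^{1/2}\}$, the proof of Theorem 2 is complete.

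### Proof of Theorem 3

**(i)** Cover $\mathcal H_n(b)$ by $O(\log n)$ intervals $[h,(1+\eta')h]$. By (6.4), the probability that $D\le1$ for some $x\in S$ and some $h\in\mathcal H_n(b)$ is at most $Cn^{1-(1-\epsilon)b}\log n$. This tends to zero for small $\epsilon$, and Lemma 1(b) applies.

**(ii)** By (i), it may be assumed that $b>\frac12+\rho$. By (6.7) with $M=1$, uniformly in $h\in\mathcal H_n(b)$,

$$P[\mathrm{ASE}-\mathrm{ASE}^\circ>\epsilon\,\mathrm{MISE}^*]\le C(s_n/\epsilon)^{1/2}\le n^{1/2-b+o(1)}.$$

Sum over $\Lambda_n$ and use Lemma 1(b).

**(iii)** It may be assumed that $\rho\le\frac12$. Choose $\epsilon>0$ with $(1+\epsilon)b+\epsilon<\frac12+\rho$. Define $h_0$ by $J(h_0)=b\log n$, and put $\tau=nh_0^d$. The bandwidth is now shown as a second argument of $D$ and $D_2$.

Take $S_0$ and $t$ from Lemma 3. Since $\int K(u/R)e^{-tK(u)}du=R^d+O(1)$, a number $R\ge2$ can be fixed so that this integral is positive. Let $F_i$ be the event that

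- $X_i\in S_0$ and $D(X_i,h_0)<0<D(X_i,Rh_0)$,
- $D_2(X_i,h)\ge\tau^{1/2}$ for all $h\in[h_0,Rh_0]$, and
- at most $C\tau$ design points lie within $Rh_0$ of $X_i$.

By (6.2) and Lemma 3, $P(F_1)\ge cn^{-(1+\epsilon)b}$. On $F_i$, let $\hat h_i$ be the smallest zero of $D(X_i,\cdot)$ in $[h_0,Rh_0]$.

Put $G=\lfloor n^\rho\rfloor$ and $z=n^{-1/2-\epsilon}$. For $\omega\in[0,1]$, consider the grid

$$\{h_0+(l+\omega)(R-1)h_0/G:\ l=0,\dots,G-1\}.$$

Each point of $[h_0,Rh_0]$ is within $zh_0$ of this grid for a set of $\omega$ of measure at least $czG$. Let $F_i'$ be the event that $F_i$ occurs and $\hat h_i$ is within $zh_0$ of the grid. By Fubini's Theorem, there is a nonrandom $\omega$ for which

$$\mu=nP(F_1')\ge cn^{1/2+\rho-(1+\epsilon)b-\epsilon}.$$

Let $\Lambda_n$ be the corresponding grid, and note that $\mu/\tau\to\infty$.

The variance of $\sum_i1_{F_i'}$ is at most $C\tau\mu+o(\mu^2)$. Pairs of design points more than $2Rh_0$ apart are handled by Lemma 2. For the other pairs, note that given $F_1'$ the expected number of design points within $2Rh_0$ of $X_1$ is $O(\tau)$. So some $F_i'$ occurs with probability tending to one.

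For the first such $i$, the Lipschitz property of $K$ gives an $h\in\Lambda_n$ with $0<|D(X_i,h)|\le C\tau z$ almost surely. Both $i$ and $h$ are determined by the design. By Lemma 4(a), with probability tending to one,

$$\mathrm{ASE}(h)\ge cn^{-1}(\tau z)^{-2}=cn^{2\epsilon}\tau^{-2}\to\infty .$$

Since MISE\* is bounded, this completes the proof of Theorem 3.

## 7. Proofs of the Lemmas

### Proof of Lemma 1

**The linearized errors.** Put $\Delta^*=N/(\tau f)$ and $B=E\Delta^*$, and note that $B$ is bounded. Define ISE\* and ASE\* by using $\Delta^*$ in place of $\Delta$. A variance calculation and the Rosenthal Inequality give

$$\mathrm{MISE}^*\asymp\tau^{-1}+\int B^2w,\qquad E\Delta^*(x)^4\le C[B(x)^2+\tau^{-1}]^2.\tag{7.1}$$

The second bound also holds under $P_x$, and after deletion of an observation. Conditioning on $X_1=x$ changes one summand of $N(x)$. So the Minkowski Inequality gives

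$$|(E\,\mathrm{ASE}^*)^{1/2}-(\mathrm{MISE}^*)^{1/2}|\le C/\tau,$$

and hence $E\,\mathrm{ASE}^*\sim\mathrm{MISE}^*$.

Let $T$ be ISE\* or ASE\*. Let $T'$ be the same quantity with the $n$th observation deleted and the normalizing constants unchanged. By the inequality of Efron and Stein (1981), $\operatorname{Var}T\le nE(T-T')^2$. Write $\Delta^*=\Delta'+\xi$, where $\xi$ is the contribution of the $n$th observation. On $S$,

$$|\xi(x)|\le C\tau^{-1}(1+|Y_n|)\,1\{|x-X_n|\le h\}.$$

For ISE\*, $T-T'=\int(2\Delta'\xi+\xi^2)w$. By the Schwarz Inequality,

$$E(T-T')^2\le Ch^{2d}(\tau^{-2}\mathrm{MISE}^*+\tau^{-4})\le Cn^{-2}\mathrm{MISE}^* .$$

For ASE\*,

$$n(T-T')=2\sum_{i<n}(\tilde w\Delta'\xi)(X_i)+\sum_{i<n}(\tilde w\xi^2)(X_i)+\tilde w(X_n)\Delta^*(X_n)^2 .$$

The second term has mean square $O(\tau^{-2})$. The third has mean square $O(\mathrm{MISE}^*)$, by (7.1). Let $\nu_i$ count the $j<n$ with $|X_j-X_i|\le2h$. The square of the first term is at most

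$$C\tau^{-2}(1+|Y_n|)^2\sum_{i<n}1\{|X_i-X_n|\le h\}\,\nu_i\,\tilde w(X_i)\Delta'(X_i)^2 .$$

Integration over $(X_n,Y_n)$ produces a factor $Ch^d$. By the Schwarz Inequality and (7.1), $E_x[\nu_1\Delta'(x)^2]\le C\tau[B(x)^2+\tau^{-1}]$. So the first term also has mean square $O(\mathrm{MISE}^*)$. In both cases,

$$\operatorname{Var}T\le Cn^{-1}\mathrm{MISE}^*\le Ch^d(\mathrm{MISE}^*)^2.\tag{7.2}$$

This proves (a) for the starred quantities.

**Uniformity.** Consider a block $h_0\le h\le2h_0$, and put

$$\tau_0=nh_0^d,\qquad W(x)=\sum_j(1+|Y_j|)1\{|X_j-x|\le2h_0\}.$$

Under both $P$ and $P_x$, $EW(x)^4\le C\tau_0^4$. As a function of $h/h_0$, $\Delta^*(x)$ is Lipschitz with constant $CW(x)/\tau_0$.

Take a net in the block with spacing $h_0\tau_0^{-2/3}$. The square roots of ISE\*, ASE\* and MISE\* are $L^2$ norms of $\Delta^*$. Their oscillations between adjacent net points are therefore all bounded by one random variable, whose mean square is at most $C\tau_0^{-4/3}\le C\tau_0^{-1/3}\mathrm{MISE}^*$.

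Apply (7.2) at the net points. The probability that a starred ratio differs from $1$ by more than $\epsilon$ somewhere in the block is then at most

$$C_\epsilon(\tau_0^{5/3}/n+\tau_0^{-1/3}).$$

The sum of these bounds over dyadic blocks covering $\mathcal H_n(b)$ tends to zero. This proves (b) for the starred quantities.

**Restoring the denominator.** Put $R=|D/(\tau f)-1|$. For $0<\eta\le\frac12$,

$$\big|\Delta^21\{|D|\ge\delta\}-\Delta^{*2}\big|\le C\eta\Delta^{*2}+CW^2\big[1\{R>\eta\}+\delta^{-2}1\{R>\tfrac12\}\big].\tag{7.3}$$

When at most $C\tau_0$ design points lie within $2h_0$ of $x$, $R(x)$ is Lipschitz in $h/h_0$ with a bounded constant. So (6.2) and a finite net show that the supremum of $R(x)$ over the block exceeds $\eta$ with probability at most $C_\eta e^{-c(\eta)\tau_0}$. This holds under both $P$ and $P_x$.

Choose $\gamma<f_0I/2$ with $2^{d+2}\gamma<c(\frac12)$. By the Schwarz Inequality, the supremum over the block of the last term of (7.3) has mean at most $C\tau_0^2e^{-c\tau_0}$, with constants depending on $\eta$. After division by MISE\*, these bounds have a sum over the blocks which tends to zero. Letting $\eta\to0$ proves (a) and (b).

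### Proof of Lemma 2

Let $q=O(\tau/n)$ be the probability of the union of the balls. Compare the observations falling there, from a sample of size $n'$, with a Poisson process whose intensity is $n$ times the law of $(X,Y)$. At a configuration of $l=O(\tau)$ points, the likelihood ratio is

$$n'(n'-1)\cdots(n'-l+1)\,n^{-l}(1-q)^{n'-l}e^{nq}=1+O(\tau^2/n).$$

The same holds for each ball separately. Under the Poisson law the $F_i$ are independent, and the lemma follows.

### Proof of Lemma 3

For $t>\theta$, the number $\alpha=-\int Ke^{-tK}$ is positive, and it tends to zero as $t\downarrow\theta$. By (6.2), the event $\{-2\alpha f(x)\tau<D(x)<0\}$ has $Q_{tK}$ probability tending to one. Since $\int(1-e^{-tK})\le I$, (6.1) gives

$$P[F_x,\ D(x)<0]\ge\exp\{-\tau f(x)(I+2t\alpha)+o(\tau)\}.$$

Take $t$ close to $\theta$, and take $S_0$ so that $f$ is close to $f_0$ on it. The proof for $P_x$ is the same.

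### Proof of Lemma 4

Given the design, $N(x)$ is a sum of independent terms. Its variance is at least $cD_2(x)$, and the sum of the third absolute central moments is at most $CD_2(x)$. The Berry–Esseen Theorem gives $P[|N(x)|\le1]\le CD_2(x)^{-1/2}$. This proves (a).

For (b), join a small ball in $S'$ on which $D<0$, by parallel segments, to a translate of it in $S'$ on which $D>0$. Since $D$ is Lipschitz, the integral of $D^{-2}$ along each segment, up to its first zero, is infinite. By Fubini's Theorem, $D^{-2}1\{D\ne0\}$ is not integrable on $S'$.

By compactness, there is $x_*\in S'$ such that this function is not integrable on any neighborhood of $x_*$ in $S'$. This point depends only on the design. Since $N$ is continuous, $N(x_*)\ne0$ implies $\mathrm{ISE}=\infty$. Now apply (a).

### Proof of Lemma 5

The method is tilting followed by a local limit theorem, as in Bahadur and Ranga Rao (1960). Write $D=D(x)$ and $N=N(x)$. Let $Q$ be $Q_{\theta_nK}$, applied to the observations $j\ge2$. For any event $F\subset\{|D|<\delta\}$, (6.1) gives

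$$P_x(F)=(1+o(1))\,e^{-\theta K(0)}(Ee^{-\theta_n\kappa})^n\,Q(F).\tag{7.4}$$

In the rest of this proof, all moments are taken under $Q$.

Let $k$ be the number of $j\ge2$ with $U_j\in\Omega$. It is binomial, with mean $\bar k\asymp\tau$. If $k<m$, then $D>\delta$ by (2.6). Given $k$, the corresponding pairs

$$(\kappa_j,\xi_j)=\big(K(U_j),\ K(U_j)[Y_j-g(x)]\big)$$

are independent and identically distributed, with bounded fourth moments. The density of $\kappa_j$ lies between $cp$ and $Cp$. By the choice of $\theta_n$, $E\kappa_j=0$. By continuity of $g$ and $\sigma$,

$$E\xi_j\to0,\qquad E\kappa_j\xi_j\to0,\qquad E\xi_j^2=\sigma^2(x)E\kappa_j^2+o(1).$$

Put $\mu=\bar kE\xi_j$ and $V=\bar kE\kappa_j^2$. Then $V\asymp\tau$ and $\mu V^{-1/2}=(1+o(1))\beta_n(x)$.

Fix $u$, and let $\chi(s)=E\exp(is\kappa_j+iuV^{-1/2}\xi_j)$. For a small $s_0>0$ and large $n$,

$$\int|\chi|^m\le C,\qquad|\chi(s)|\le e^{-cs^2}\ \ (|s|\le s_0),\qquad|\chi(s)|\le1-c\ \ (|s|>s_0).\tag{7.5}$$

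The first bound is the Hausdorff–Young Inequality, since $\chi$ is the Fourier transform of a function of modulus at most $Cp$. The second is a Taylor expansion. The third holds for $u=0$ because the density of $\kappa_j$ is at least $cp$, and the effect of $u$ on $\chi$ is $O(V^{-1/2})$.

For $k\ge m$, write the conditional law of $(D,N)$ as $dz\,\nu_{k,z}(dy)$. By Fourier inversion,

$$\int e^{iu(y-\mu)/\sqrt V}\nu_{k,z}(dy)=\frac1{2\pi}\int e^{-isz}E\big[e^{isD+iu(N-\mu)/\sqrt V}\mid k\big]ds .$$

The integrand on the right has modulus at most $|\chi(s)|^k$. Rescale $s$ by $V^{-1/2}$, and use (7.5) and the bivariate Central Limit Theorem. Uniformly for $|z|\le1$ and $k-\bar k=O(\tau^{1/2})$, the right side is

$$(2\pi V)^{-1/2}\big[e^{-\sigma^2(x)u^2/2}+o(1)\big].\tag{7.6}$$

By (7.5) with $u=0$, a sum of $k\ge m$ of the $\kappa_j$ has density at most $Ck^{-1/2}$. It follows that

$$\nu_{k,z}(\mathbb R)\le Ck^{-1/2},\qquad\int(y-kE\xi_j)^2\nu_{k,z}(dy)\le Ck^{1/2}.\tag{7.7}$$

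To obtain the second bound for $k\ge2m$, split $N-kE\xi_j$ into the term from $Y_1$ and two centered sums of about $k/2$ terms. Each of the three pieces has mean square at most $Ck$. Each is independent of a half of the $\kappa_j$, and the sum over that half supplies the density bound. For $m\le k<2m$, use instead that $E[N^2\mid\text{design}]\le C$.

Let $\nu_z=\sum_{k\ge m}Q(k)\nu_{k,z}$ and $q=|\mu|+V^{1/2}$. Averaging (7.7) over the binomial law and using the Chebyshev Inequality gives

$$V^{1/2}\nu_z(|y|>q|r|)\le C\min(1,r^{-2}).\tag{7.8}$$

The values of $k$ with $|k-\bar k|>R\tau^{1/2}$ contribute at most $C(R^{-2}+o(1))V^{-1/2}$ to the mass of $\nu_z$. So (7.6) gives, uniformly in $|z|\le1$ and in $r$,

$$(2\pi V)^{1/2}\nu_z(|y|>q|r|)=P\big[|\mu+\sigma(x)V^{1/2}Z|>q|r|\big]+o(1).\tag{7.9}$$

Now

$$Q[\Gamma_1(t)]=\int_{-\delta}^\delta\nu_z(|y|>t|z|)\,dz=\frac qt\int_{|r|<t\delta/q}\nu_{qr/t}(|y|>q|r|)\,dr .$$

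By (7.8), this is at most $CqV^{-1/2}/t\le CE|\beta_n(x)+\sigma(x)Z|/t$. If $t\ge\delta^{-2}$, then $t\delta/q\to\infty$, because $q\le C\tau$. In that case (7.8), (7.9) and dominated convergence give

$$Q[\Gamma_1(t)]\sim\frac{2E|\mu+\sigma(x)V^{1/2}Z|}{t(2\pi V)^{1/2}}\sim\Big(\frac2\pi\Big)^{1/2}\frac{E|\beta_n(x)+\sigma(x)Z|}t .$$

The lemma follows from (7.4).

### Proof of Lemma 6

By (7.4), it is enough to show that $Q[\Gamma_1(t)\cap F]=o(1/t)$. The main point is that $D(x)$ and $D(x+hv)$ are unlikely to be very small together.

**A partition.** By (2.5), choose $r_0<\frac12$ so that on $|u|\le2r_0$ the kernel is positive and its Hessian has eigenvalues in $[-C_1,-c_1]$. Inside $|u|<r_0$, choose a ball $B''$ and a unit vector $e_2$ with $\partial_{e_2}K\ge c_2>0$ on $B''$. Also choose there a ball $B'$ about $0$ on which $|\nabla K|\le c_1c_2/(2C_1)$. These two balls are disjoint.

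For $v\ne0$, the open set $\Omega_v=\{u\notin\overline\Omega:\ u+v\in\Omega\}$ is nonempty. To see this, take $u+v$ to be a point of $\Omega$ which nearly minimizes the inner product with $v$. By compactness, for $r_0\le|v|\le2$ the set $\Omega_v$ contains a ball whose radius is bounded below.

Partition $\{|u|\le3\}$ by a fixed cubic grid, so fine that $B'$, $B''$ and each of these $\Omega_v$ contains a whole cube. Split each cell according to $\Omega$, and discard null cells.

Condition on the *labels*, which record the cell, if any, containing each $U_j$ with $j\ge2$. The $U_j$ in the cells are then independent, with densities bounded by $C$. Let $\nu$ be the number of design points within $3h$ of $x$, including $X_1$. Call the labels *good* if $\nu\le C_0\tau$ and every cell receives at least $m+2$ points. For $C_0$ large, (6.2) shows that they fail to be good with probability at most $Ce^{-c\tau}$.

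**Removing the responses.** Put $\alpha=\nu/t$ and $\psi(z)=\min(1,\alpha^2/z^2)$. For $X_j\in S$ within $2h$ of $x$,

$$|N(X_j)|\le C\sum_l(1+|Y_l|)1\{|U_l|\le3\}.$$

Given the design, the right side has fourth moment at most $C\nu^4$. So for such $j$,

$$Q[\Gamma_1\mid\text{design}]\le C\psi(D(x)),\qquad Q[\Gamma_1\cap\Gamma_j\mid\text{design}]\le C\psi(D(x))\psi(D(X_j)).\tag{7.10}$$

If fewer than $m$ labels lie in $\Omega$, then $\Gamma_1$ is impossible. Otherwise, by (2.6) and Young's Inequality, $D(x)$ has a bounded density given the labels. Hence $Q[\Gamma_1\mid\text{labels}]\le C\nu/t$. By the Schwarz Inequality, the labels which are not good contribute $o(1/t)$.

Now fix good labels, so that $\alpha\le C_0\tau\delta^2<1$. Condition also on $X_j=x+hv$, where $0<|v|\le2$. Let $\Psi(v)$ be the conditional mean of $\psi(D(x))\psi(D(X_j))$. The conditional density of $D(x)$ is still bounded, so $\Psi(v)\le C\alpha$.

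**Case $|v|\ge r_0$.** Some $U_l$ with $l\ne j$ lies in a cube contained in $\Omega_v$. It does not affect $D(x)$. Its contribution $K(U_l+v)$ to $D(X_j)$ has density at most $Cp$. Integrating over it first, the Hölder Inequality gives

$$\Psi(v)\le C\alpha\|\psi\|_m\le C\alpha^{1+1/m}.$$

**Case $|v|<r_0$.** Take two further points $U'$ and $U''$, lying in the cubes inside $B'$ and $B''$. Let $U'$ vary in the direction $e_1=v/|v|$ and $U''$ in the direction $e_2$, with all other coordinates fixed. On the resulting rectangle, consider the map with components

$$K(U')+K(U''),\qquad|v|^{-1}\big[K(U'+v)-K(U')+K(U''+v)-K(U'')\big].$$

The entries of its Jacobian matrix satisfy

$$|T_{11}|\le\frac{c_1c_2}{2C_1},\qquad T_{12}\ge c_2,\qquad T_{21}\le-c_1,\qquad|T_{22}|\le C_1 .$$

Every matrix satisfying these inequalities has determinant at least $c_1c_2/2$. The inequalities are preserved by averaging along a segment, so the map is one to one. Its value therefore has a bounded density, after integration over the fixed coordinates of $U'$ and $U''$. Hence $(D(x),D(X_j))$ has density at most $C/|v|$, and

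$$\Psi(v)\le C\min(\alpha,\ \alpha^2/|v|)\le C\alpha^{3/2}|v|^{-1/2}.$$

Given the labels, $v=-U_j$ has a bounded density. So each $j$ contributes at most $C\alpha^{1+1/m}$, and there are at most $C_0\tau$ values of $j$. By (7.10), the good labels contribute at most

$$C\tau\alpha^{1+1/m}\le C\tau^2(\tau\delta^2)^{1/m}/t=o(1/t).$$

This completes the proof of Lemma 6.
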